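# A Short Proof of the Generalization Bound for Frank–Wolfe Boosting of Residual-like Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer-wise boosting builds a residual network one block at a time. Nitanda and Suzuki (2020) gave a generalization bound for a Frank–Wolfe version of this method that does not deteriorate with depth. In this paper, we give a shorter proof. We place the networks of all depths and all learning rates in one class. This class lies in the convex hull of the identity and of blocks computed from the class itself, so its Rademacher complexity is found by solving a single inequality. The resulting bound holds for all depths simultaneously and is linear, rather than cubic, in the number of classes. It implies the published inequality, with its constants, when the activation offset $\sigma(0)$ is zero or suitably small. For larger offsets our bound retains an explicit offset term, and we show that the published statement is false without some correction.

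## 1 Introduction

A residual network can be trained by treating its blocks as the weak learners of a boosting method (Huang et al., 2018; Nitanda and Suzuki, 2018). The first analyses of this idea needed weak learning conditions, and their complexity terms grew with depth. Nitanda and Suzuki (2020), hereafter NS, addressed both difficulties with the method ResFGB-FW. Their main result (NS, Corollary 1) bounds its classification error under a margin assumption, with a complexity term independent of the depth.

Their derivation first introduces the depth and then removes it. They bound the class of networks with a given depth $T$ and given learning rates by an expression containing

$$\sum_{t<T}\eta_t\prod_{t<k<T}(1-\eta_k/2),$$

which must then be bounded for the Frank–Wolfe schedule. Their empirical term is the $L_1$-norm of a functional gradient, which must in turn be related to the risk that the method minimizes.

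In this paper, we show that neither step is needed. If $r$ is the complexity of the class of *all* admissible networks, then

$$r^2\le \Lambda_\infty^2+\big(u+r/\sqrt2\big)^2,$$

where $\Lambda_\infty$ bounds the inputs and $u$ is an explicit constant. Solving for $r$ completes the complexity analysis. The only external results we use are two textbook inequalities, stated in Appendix A. No result of NS is used.

**Contributions**

- We prove the generalization bound without a complexity recursion over layers and without a gradient-norm margin bound. The same argument improves the factor $2c^3$ to $8c$, where $c$ is the number of classes. It also allows the depth and the margin to depend on the sample.
- We identify a necessary correction. NS allow $\sigma(0)\ne0$, and in that generality their inequality can fail (Proposition 3). Our bound holds under their hypotheses alone. It implies theirs under an explicit condition on $\sigma(0)$, which is automatic when $\sigma(0)=0$.

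**Related Work**

The closest work is NS, and we know of no other proof of their result. We retain two of their ideas. One is to bound the normalizer of a block by testing the gradient against a separating function, as in the perceptron argument of Novikoff (1962). The other is the Frank–Wolfe induction, which follows Jaggi (2013). Later analyses of representation boosting (Suggala et al., 2020; Zozoulenko et al., 2025) work under weak learning conditions.

Our estimate for a single block is the usual combination of Hölder's inequality and contraction (Bartlett and Mendelson, 2002; Neyshabur et al., 2015). Golowich et al. (2018) reduce the depth dependence that comes from iterating such estimates. Nakhleh and Nowak (2026) study recursively defined convex classes, one for each depth. Solving an inequality in which the unknown occurs on both sides is familiar from contractive implicit networks (El Ghaoui et al., 2021). For those networks, Fung and Berkels (2024) obtain a covering-number bound that depends on the number of parameters. Here the weights are not shared between layers, and we apply the fixed-point reasoning to the complexity of the function class.

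## 2 Preliminary

This section fixes the notation and gives a generalization bound that makes no reference to a training method. All proofs are in the appendix.

### 2.1 Problem setting

Let $\mathcal X\subset\{x\in\mathbb R^d:\|x\|_2\le\Lambda_\infty\}$ and $\mathcal Y=\{1,\dots,c\}$, with $c\ge2$. The sample $(x_i,y_i)_{i=1}^n$ is drawn independently from a distribution $\nu$, and $\nu_n$ is its empirical measure. For $f:\mathcal X\to\mathbb R^c$, the margin, the logistic loss and the empirical risk are

$$m_f(x,y)=f_y(x)-\max_{y'\ne y}f_{y'}(x),\qquad l(\zeta,y)=\log\Big(1+\sum_{y'\ne y}e^{\zeta_{y'}-\zeta_y}\Big),\qquad \mathcal L_n(f)=\frac1n\sum_il(f(x_i),y_i).$$

Predictors have the form $f=w^\top\phi$. Here $\phi:\mathcal X\to\mathbb R^d$, and each column $w_y$ of $w\in\mathbb R^{d\times c}$ satisfies $\|w_y\|_1\le\Lambda_w$. For a matrix, $\|\cdot\|_{\rm Fr}$ is the Frobenius norm and $\|\cdot\|_\infty$ is the largest $\ell_1$-norm of a row.

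### 2.2 Network architecture

Fix an activation $\sigma$, applied coordinatewise, and positive numbers $a_j,\Lambda_j^G$ for $j=1,2$. None of these depends on the sample.

**Definition 1.** *Let $\mathcal B_j=\{z\mapsto W\sigma(Gz):\|W\|_\infty\le a_j,\ \|G\|_\infty\le\Lambda_j^G\}$, a set of maps $\mathbb R^d\to\mathbb R^d$ of any hidden width. Let $\Phi$ be the set of all maps $\phi_T$, $T\ge0$, obtainable from*

$$\phi_0=\mathrm{id},\qquad \phi_{t+1}=(1-\eta_t)\phi_t+\eta_t(\iota_1+\iota_2\circ\phi_t),$$

*where $\eta_t\in[0,1]$ and $\iota_j\in\mathcal B_j$ are chosen freely at every step.*

Each $\phi_T$ is a convex combination of the identity and the blocks added so far. Hence

$$\Phi\subset\operatorname{conv}\big(\{\mathrm{id}\}\cup(\mathcal B_1+\mathcal B_2\circ\Phi)\big).\tag{1}$$

This inclusion is the only property of the architecture that the complexity analysis uses.

**Assumption 1.** *The activation $\sigma$ is bounded and 1-Lipschitz, and $a_2\Lambda_2^G\le1/\sqrt8$.*

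We will see that the hypotheses of NS place their networks in such a class. The scale of the shallow branch and the offset of a block are denoted by

$$s=a_1\Lambda_1^G\Lambda_\infty,\qquad b=(a_1+a_2)|\sigma(0)|.$$

### 2.3 Functional gradient

For fixed $w$, write $\mathcal R_n(\phi)=\mathcal L_n(w^\top\phi)$, and let $p_i$ be the softmax of $w^\top\phi(x_i)$. The gradient of $\mathcal R_n$ at $\phi$ is the tuple $g=(g_i)_{i=1}^n$ given by

$$g_i=\sum_{y\ne y_i}p_{i,y}(w_y-w_{y_i}).\tag{2}$$

It acts on a function $\xi$ by $\langle g,\xi\rangle=\frac1n\sum_ig_i^\top\xi(x_i)$. Let $\Sigma$ bound the largest singular value of $w$. The Hessian of $l$ is $\operatorname{diag}(p)-pp^\top$, which lies between $0$ and $I$. Therefore

$$0\le\mathcal R_n(\phi+\xi)-\mathcal R_n(\phi)-\langle g,\xi\rangle\le\frac L{2n}\sum_i\|\xi(x_i)\|_2^2\tag{3}$$

holds for all $\phi,\xi$ with $L=\Sigma^2$. Below, $L>0$ is any constant for which (3) holds.

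### 2.4 Generalization Bound

Let $\tau_1,\dots,\tau_n$ be independent uniform signs. For fixed $x_1,\dots,x_n\in\mathcal X$ and a class $\Psi$ of scalar or vector functions, define

$$N(\Psi)=\sup_{\psi\in\Psi}\Big\|\frac1{\sqrt n}\sum_i\tau_i\psi(x_i)\Big\|_\infty,\qquad r(\Psi)=\big(\mathbb E_\tau N(\Psi)^2\big)^{1/2}.$$

**Proposition 1.** *Under Assumption 1, $r(\Phi)\le2\big(\Lambda_\infty+\sqrt3\,(2s+b)\big)$.*

The standard margin bound turns this into a guarantee for the whole class.

**Theorem 1.** *Suppose Assumption 1 holds, and fix $\delta>0$ and $\rho\in(0,1)$. With probability at least $1-\rho$, every predictor $f=w^\top\phi$ with $\phi\in\Phi$ satisfies*

$$\mathbb P_\nu[m_f\le0]\le(1+e^\delta)\mathcal L_n(f)+\frac{8c\Lambda_w}{\delta\sqrt n}\big(\Lambda_\infty+\sqrt3\,(2s+b)\big)+\sqrt{\frac{\log\rho^{-1}}{2n}}.$$

It remains to check that ResFGB-FW stays in $\Phi$ and makes $\mathcal L_n$ small.

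## 3 Brief Review of ResFGB-FW

The method first fits $w$ as a linear classifier subject to $\|w_y\|_1\le\Lambda_w$. As in the analysis of NS, $w$ is then held fixed.

Start from $\phi_0=\mathrm{id}$. At step $t$, let $g$ be the gradient at $\phi_t$. The method selects embeddings $e_1\in\mathcal K_1$ and $e_2\in\mathcal K_2$ from two given classes and computes

$$H_1=\frac1n\sum_ig_i\,e_1(x_i)^\top,\qquad H_2=\frac1n\sum_ig_i\,e_2(\phi_t(x_i))^\top,\qquad Z=\|H_1\|_{\rm Fr},\qquad A_j=-H_j/Z.$$

It then sets

$$\iota_j=A_je_j,\qquad\bar\iota_t=\iota_1+\iota_2\circ\phi_t,\qquad\phi_{t+1}=(1-\eta_t)\phi_t+\eta_t\bar\iota_t,\qquad\eta_t=\frac2{t+t_0},$$

where $t_0\ge2$. The output is $f_T=w^\top\phi_T$. The comparison class is the convex hull of

$$D=\{Ae:\ e\in\mathcal K_1,\ \|A\|_{\rm Fr}\le1\}.$$

**Remark** NS describe these objects through the kernels $k_e(x,x')=e(x)^\top e(x')$. The unit ball of the vector-valued RKHS of $k_e$ is $\{Ae:\|A\|_{\rm Fr}\le1\}$, so $D$ is their $D_{\mathcal K_1}$. Likewise, $Z^2=n^{-2}\sum_{i,i'}g_i^\top g_{i'}\,k_{e_1}(x_i,x_{i'})$, so $Z$ is their normalizer $Z_1$.

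## 4 Convergence Analyses

We work under Assumption 2 of NS. Of its third part we need only the consequence stated here.

**Assumption 2.**

**(A1)** *The activation $\sigma$ is 1-Lipschitz. For positive constants $\Lambda_j^F,\Lambda_j^G$,*

$$\mathcal K_j=\Big\{z\mapsto F\sigma(Gz):\ \sum_k\|F_{*,k}\|_2\le\Lambda_j^F,\ \|G\|_\infty\le\Lambda_j^G\Big\}.$$

*Moreover, $\|e(z)\|_2\le\sqrt K$ for all $e\in\mathcal K_1\cup\mathcal K_2$ and $z\in\mathbb R^d$.*

**(A2)** *At every step,*

$$-\langle g,\iota_1\rangle\ge\tfrac12\sup_{\xi\in D}\langle g,\xi\rangle,\qquad-\langle g,\bar\iota_t\rangle\ge\sup_{\xi\in D}\langle g,\xi\rangle.$$

**(A3)** *There are $\gamma_n>0$ and $\psi\in\operatorname{conv}(D)$ such that $(w_{y_i}-w_y)^\top\psi(x_i)\ge\gamma_n$ for all $i$ and all $y\ne y_i$.*

**Remark** Taking $F$ and $G$ with one nonzero entry each shows that (A1) forces $\sigma$ to be bounded.

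Put $\kappa=\Sigma\sqrt K/\gamma_n$. The margin controls the size of the blocks as follows.

**Proposition 2.** *Under Assumption 2, $\sqrt2\,\kappa\ge1$. At every step, $\|A_1\|_{\rm Fr}=1$ and $\|A_2\|_{\rm Fr}\le\sqrt8\,\kappa$.*

The corresponding estimate in NS (Proposition 3) has the factor $4\kappa$ for both branches. Replacing $4$ by $\sqrt8$ is what makes the coefficient of $r$ in our self-bounding inequality smaller than one.

**Global Convergence.** We use the same constants as NS:

$$\epsilon_n=(c-1)e^{-\gamma_n},\qquad\mathcal R_n^*=\inf_{\operatorname{conv}(D)}\mathcal R_n,\qquad C=\max\Big\{t_0(\mathcal R_n(\phi_0)-\mathcal R_n^*),\ 2L\big(\Lambda_\infty+16\kappa\sqrt K\big)^2\Big\}.$$

**Theorem 2 (Convergence rate).** *Under Assumption 2, $\mathcal R_n(\phi_T)\le\epsilon_n+C/(T+t_0)$ for every $T\ge0$.*

**Generalization Bound.** The last hypothesis of NS is $\Lambda_2^F\Lambda_2^G\le1/(8\kappa)$. In Definition 1 we take

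$$a_1=\Lambda_1^F,\qquad a_2=\frac1{\sqrt8\,\Lambda_2^G},$$

so that $s=\Lambda_1^F\Lambda_1^G\Lambda_\infty$. If $\kappa$ does not depend on the sample, we may instead take the smaller value $a_2=\sqrt8\,\kappa\Lambda_2^F$.

**Corollary 1 (Main result).** *Suppose Assumption 2 holds and $\Lambda_2^F\Lambda_2^G\le\gamma_n/(8\Sigma\sqrt K)$. Fix $\delta>0$ and $\rho\in(0,1)$. With probability at least $1-\rho$, simultaneously for all $T\ge0$ and $t_0\ge2$,*

$$\mathbb P_\nu[m_{f_T}\le0]\le(1+e^\delta)\Big(\epsilon_n+\frac C{T+t_0}\Big)+\frac{8c\Lambda_w}{\delta\sqrt n}\big(\Lambda_\infty+\sqrt3\,(2s+b)\big)+\sqrt{\frac{\log\rho^{-1}}{2n}}.\tag{4}$$

*If $\sigma(0)=0$, or more generally if $b\le\sqrt3\,\kappa s$, then (4) implies the inequality of NS:*

$$\mathbb P_\nu[m_{f_T}\le0]\le(1+e^\delta)\Big(\epsilon_n+\frac C{T+t_0}\Big)+\frac{2c^3\Lambda_w\Lambda_\infty}{\delta\sqrt n}\Big(1+\frac{8\Sigma\Lambda_1^F\Lambda_1^G\sqrt K}{\gamma_n}\Big)+\sqrt{\frac{\log\rho^{-1}}{2n}}.\tag{5}$$

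The exceptional event is that of Theorem 1. With the first choice of $a_2$, the quantities $w$, $\gamma_n$, $\Sigma$, $T$ and $t_0$ may therefore all depend on the sample.

**The Offset.** The condition on $b$ also covers activations that do not vanish at zero. With the second choice of $a_2$, Proposition 2 gives

$$b\le3\sqrt2\,\kappa\,|\sigma(0)|\max\{\Lambda_1^F,\Lambda_2^F\}.$$

Thus (5) holds for the logistic sigmoid whenever $\Lambda_2^F\le\Lambda_1^F$ and $\Lambda_1^G\Lambda_\infty\ge5/4$.

For an arbitrary activation, (5) holds once the upper bound $\Lambda_\infty$ is taken to be at least $b/(\Lambda_1^F\Lambda_1^G)$. In effect, the constant $\sigma(0)$ is an additional input for which $\Lambda_\infty$ must account. NS impose no condition of this kind, but one is needed.

**Proposition 3.** *For the logistic sigmoid, there is an instance with $\rho<1$ that satisfies all hypotheses of Corollary 1 of NS and in which (5) fails with probability one.*

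Hence the published statement cannot be proved exactly as printed. The example has $n=1$. We do not determine whether (5) remains valid for larger $n$ when $b>\sqrt3\,\kappa s$; in that range our result is (4).

## 5 Conclusion

We have derived the depth-independent guarantee for ResFGB-FW from the inclusion (1), a bound on the normalized blocks, and the usual Frank–Wolfe induction. The learning-rate schedule matters only for optimization, since the complexity bound holds for arbitrary rates in $[0,1]$. When $\sigma(0)=0$, the complexity term does not involve the margin either. A remaining question is the best dependence on $\sigma(0)$ for large samples.

## Appendix

## A Two Standard Inequalities

**Lemma A (Contraction).** *If $h:\mathbb R\to\mathbb R$ is 1-Lipschitz with $h(0)=0$, and $V$ is a uniformly bounded class of real functions, then $r(h\circ V)\le2r(V)$.*

This is Theorem 4.12 of Ledoux and Talagrand (1991), applied with the convex function $t\mapsto t^2$.

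**Lemma B (Margin bound).** *Let $\mathcal F$ be a fixed class of maps $\mathcal X\to\mathbb R^c$, and put*

$$\mathfrak R_n=\mathbb E\sup_{f\in\mathcal F,\,y\in\mathcal Y}\frac1n\sum_i\tau_if_y(x_i),$$

*where the expectation is over the signs and the sample. Fix $\delta>0$ and $\rho\in(0,1)$. With probability at least $1-\rho$, every $f\in\mathcal F$ satisfies*

$$\mathbb P_\nu[m_f\le0]\le\mathbb P_{\nu_n}[m_f\le\delta]+\frac{4c}\delta\mathfrak R_n+\sqrt{\frac{\log\rho^{-1}}{2n}}.$$

This is Theorem 9.2 of Mohri et al. (2018), the refinement by Kuznetsov et al. (2014) of the bound of Koltchinskii and Panchenko (2002). Our classes consist of continuous functions on a compact ball. They are therefore separable in the uniform norm, and all suprema are measurable.

## B Proofs

### B.1 Proof of Proposition 1

Let $\Psi$ be a uniformly bounded class of maps $\mathcal X\to\mathbb R^d$, and put $V=\{v^\top\psi:\|v\|_1\le\Lambda_j^G,\ \psi\in\Psi\}$. Hölder's inequality gives

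$$N(V)\le\Lambda_j^GN(\Psi),\qquad N(\mathcal B_j\circ\Psi)\le a_jN(\sigma\circ V).$$

Lemma A for $h=\sigma-\sigma(0)$ and the triangle inequality give $r(\sigma\circ V)\le2r(V)+|\sigma(0)|$. Thus

$$r(\mathcal B_j\circ\Psi)\le2a_j\Lambda_j^G\,r(\Psi)+a_j|\sigma(0)|.\tag{6}$$

Since $\sigma$ is bounded, (1) shows that $\Phi$ is uniformly bounded. In particular, $r:=r(\Phi)$ is finite. Also,

$$r(\{\mathrm{id}\})^2\le\frac1n\,\mathbb E_\tau\Big\|\sum_i\tau_ix_i\Big\|_2^2\le\Lambda_\infty^2.$$

Apply (6) with $(j,\Psi)=(1,\{\mathrm{id}\})$ and with $(j,\Psi)=(2,\Phi)$. Writing $u=2s+b$, we obtain

$$r(\mathcal B_1+\mathcal B_2\circ\Phi)\le u+r/\sqrt2.$$

Taking a convex hull does not change $N$, and $N(\Psi\cup\Psi')^2\le N(\Psi)^2+N(\Psi')^2$. So (1) yields

$$r^2\le\Lambda_\infty^2+\big(u+r/\sqrt2\big)^2\le\Lambda_\infty^2+3u^2+\tfrac34r^2,$$

where the last step uses $\sqrt2\,ur\le2u^2+r^2/4$. Hence $r\le2\sqrt{\Lambda_\infty^2+3u^2}\le2(\Lambda_\infty+\sqrt3\,u)$. ∎

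### B.2 Proof of Theorem 1

Apply Lemma B to the class of all $w^\top\phi$ with $\phi\in\Phi$ and $\max_y\|w_y\|_1\le\Lambda_w$. By the inequalities of Hölder and Jensen, $\mathfrak R_n\le\Lambda_w\,\mathbb E[r(\Phi)]/\sqrt n$, and Proposition 1 bounds $r(\Phi)$ for every sample.

If $m_f(x,y)\le\delta$, then $l(f(x),y)\ge\log(1+e^{-\delta})\ge1/(1+e^\delta)$. Hence $\mathbb P_{\nu_n}[m_f\le\delta]\le(1+e^\delta)\mathcal L_n(f)$. ∎

### B.3 Proof of Proposition 2

For $y\ne y_i$ we have $\|w_{y_i}-w_y\|_2\le\sqrt2\,\Sigma$. Since $\|\psi(x_i)\|_2\le\sqrt K$, (A3) gives $\gamma_n\le\sqrt2\,\Sigma\sqrt K$. This is the first claim. The identity $\|A_1\|_{\rm Fr}=1$ holds by definition.

By (2) and (A3),

$$\|g_i\|_2\le\sqrt2\,\Sigma\sum_{y\ne y_i}p_{i,y}\le-\frac{\sqrt2\,\Sigma}{\gamma_n}\,g_i^\top\psi(x_i).$$

The set $D$ is symmetric, so $-\psi\in\operatorname{conv}(D)$. Also, $-\langle g,\iota_1\rangle=\|H_1\|_{\rm Fr}^2/Z=Z$. The first part of (A2) therefore gives $\langle g,-\psi\rangle\le2Z$. Consequently,

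$$\|H_2\|_{\rm Fr}\le\frac{\sqrt K}n\sum_i\|g_i\|_2\le\sqrt2\,\kappa\,\langle g,-\psi\rangle\le\sqrt8\,\kappa Z.\qquad∎$$

### B.4 Proof of Theorem 2

By (A3), $\mathcal R_n^*\le\mathcal R_n(\psi)\le\log(1+\epsilon_n)\le\epsilon_n$. Thus $\Delta_t=\mathcal R_n(\phi_t)-\epsilon_n$ satisfies $\Delta_0\le C/t_0$.

Proposition 2 gives $\|\bar\iota_t(x)\|_2\le(1+\sqrt8\,\kappa)\sqrt K\le8\kappa\sqrt K$. Since $\phi_t(x)$ is a convex combination of $x$ and earlier block values,

$$\|\bar\iota_t(x)-\phi_t(x)\|_2\le\Lambda_\infty+16\kappa\sqrt K.$$

The second part of (A2), tested against $-\psi$, and the lower bound in (3) give

$$\langle g,\bar\iota_t-\phi_t\rangle\le\langle g,\psi-\phi_t\rangle\le\mathcal R_n(\psi)-\mathcal R_n(\phi_t)\le-\Delta_t.$$

The upper bound in (3) now yields $\Delta_{t+1}\le(1-\eta_t)\Delta_t+C\eta_t^2/4$. If $\Delta_t\le C/m$ with $m=t+t_0\ge2$, then

$$\Delta_{t+1}\le\Big(1-\frac2m\Big)\frac Cm+\frac C{m^2}=\frac{C(m-1)}{m^2}\le\frac C{m+1}.$$

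The claim follows by induction. ∎

### B.5 Proof of Corollary 1

For either choice of $a_2$, the hypothesis gives $\sqrt8\,\kappa\Lambda_2^F\le a_2\le1/(\sqrt8\,\Lambda_2^G)$. In particular, Assumption 1 holds.

Write $e_j=F_j\sigma(G_j\,\cdot)$, so that $\iota_j=A_jF_j\sigma(G_j\,\cdot)$. By the Cauchy–Schwarz inequality and Proposition 2,

$$\|A_jF_j\|_\infty\le\|A_j\|_{\rm Fr}\sum_k\|(F_j)_{*,k}\|_2\le a_j.$$

Hence $\iota_j\in\mathcal B_j$, and every iterate lies in $\Phi$. Substituting Theorem 2 into Theorem 1 gives (4).

If $b\le\sqrt3\,\kappa s$, then $1\le\sqrt2\,\kappa$ gives

$$\sqrt3\,(2s+b)\le(\sqrt{24}+3)\,\kappa s\le8\kappa s.$$

Since $8c\le2c^3$ for $c\ge2$, inequality (5) follows. ∎

### B.6 Proof of Proposition 3

Take $n=d=1$ and $c=2$. Let $X$ be the constant $\Lambda_\infty=10^{-5}$, and let $Y$ be uniform. Since $m_f(x,1)=-m_f(x,2)$, every predictor has $\mathbb P_\nu[m_f\le0]\ge1/2$.

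Let $\sigma(z)=1/(1+e^{-z})$, and set

$$\Lambda_w=\Lambda_1^G=\Lambda_2^F=1,\qquad\Lambda_1^F=20,\qquad\Lambda_2^G=1/30,\qquad K=400.$$

Then (A1) holds. The fitted linear classifier has weight $1$ on the observed label and $-1$ on the other, so we may take $\Sigma=\sqrt2$.

The constant function $\psi=20\sigma(0)=10$ belongs to $D$ and has scores $10$ and $-10$. So (A3) holds with $\gamma_n=9$. It also holds in the form used by NS, with their threshold $M_n=1$. Moreover, $\kappa=20\sqrt2/9<3.2$, so $\Lambda_2^F\Lambda_2^G\le1/(8\kappa)$.

At every step choose $e_1(z)=20\sigma(z)$ and $e_2=0$. This $e_1$ maximizes $\|e(x_1)\|_2$ over $\mathcal K_1$. Hence $-\langle g,\iota_1\rangle=-\langle g,\bar\iota_t\rangle=\sup_{\xi\in D}\langle g,\xi\rangle$, and (A2) holds.

Finally, take $\delta=1$, $t_0=2$ and $\rho=e^{-1/8}$. For either possible sample, the right side of (5) is

$$(1+e)\Big(e^{-9}+\frac C{T+2}\Big)+16\cdot10^{-5}(1+160\kappa)+\frac14\ <\ 0.34+\frac{(1+e)C}{T+2}.$$

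This is below $1/2$ for all sufficiently large $T$. ∎
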